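\documentclass{llncs}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\pr}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Pm}{\mathbf P}
\newcommand{\MP}{\mathsf{MP}}
\newcommand{\reach}{\Diamond}
\newcommand{\qee}{\hfill$\triangle$}

\title{Statistical Model Checking for Unbounded Properties of Randomly Coloured Hidden Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
We show that unbounded temporal properties of an unknown finite Markov chain can be checked without seeing its states and without a bound on its size or mixing time, provided that the states are randomly coloured. We are given a lower bound $p\le 1/2$ on the transition probabilities, and in each step we see the colour and the label of the current state. The colouring is drawn once, after the chain is fixed, so that no state's colour can be guessed from the others with probability above a known $\kappa$. All error probabilities include this draw.

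We determine exactly how much randomness is needed. A single run can be evaluated against linear temporal logic (LTL) or mean payoff, with arbitrarily small error, if and only if $\kappa\lfloor 1/p\rfloor<1$. With restarts, LTL probabilities and mean payoff can be estimated if and only if $\kappa<1$. For reachability, a random hash of $\Theta(\log(1/p))$ bits per state is necessary and sufficient for a cost polynomial in $1/p$ and the hitting times, on chains of every size. The polynomial bound extends to mean payoff, and to LTL when the states of the product with an automaton are hashed.
\end{abstract}

\section{Introduction}

Numerical verification of a Markov chain needs a description of the chain. \emph{Statistical model checking} (SMC) replaces the description by sampled runs and returns an answer with a confidence bound \cite{YS02}. For a bounded property, it is enough to see the atomic propositions along each run. For an unbounded property, such as reachability or a formula of linear temporal logic (LTL), one must also decide when a run has nothing more to show.

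There are two established ways to decide this (see Table~\ref{tab}). The first uses global knowledge of the chain: its topology, its second eigenvalue, or its number of states together with a lower bound $p$ on the transition probabilities. The second, due to Daca, Henzinger, K\v ret\'insk\'y and Petrov \cite{DHKP}, needs only $p$. It watches the run until a bottom strongly connected component (BSCC) has probably been entered. To do so it must recognise every state it has seen before, so the ``black box'' has to reveal its entire state in every step. If states can look alike in arbitrary ways, no method can work, since a self-loop then looks like a long path that ends in a failure.

\begin{table}[t]
\centering
\caption{SMC of unbounded properties with confidence bounds, by what is observed in addition to the labels (rows) and what is known about the chain (columns). A cross means that the task is impossible.}\label{tab}
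\setlength{\tabcolsep}{6pt}
\begin{tabular}{l|ccc}
states & $\times$ & \cite{DHKP} & \cite{BCC}\\
random colours, $\kappa\lfloor1/p\rfloor<1$ & $\times$ & \textbf{here} (run by run) & \cite{BCC}\\
random colours, $\kappa<1$ & $\times$ & \textbf{here} (with restarts) & \cite{BCC}\\
nothing & $\times$ & $\times$ & \cite{BCC}\\
\hline
& nothing & $p$ & $|S|,\ p$
\end{tabular}
\end{table}

\textbf{Our contribution} is to show that this obstacle disappears when the appearance of the states is random. The chain is arbitrary, with $p\le1/2$. Each state then receives a \emph{colour}, once and for all, which cannot be guessed from the other colours with probability above $\kappa$. A probe that outputs a random $b$-bit hash of the state gives $\kappa=2^{-b}$. An arbitrary binary labelling, flipped independently in each state with probability $\sigma\le1/2$, gives $\kappa=1-\sigma$. The number of colours is fixed and the number of states is not, so arbitrarily many states share a colour. We consider the following problem.

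\begin{description}
\item[Input:] the colours and labels along runs of an unknown finite Markov chain started in its initial state, the numbers $p$ and $\kappa$, a property, and error bounds.
\item[Output:] the value of the property on one observed run (\emph{monitoring}), or an estimate of its expected value, using restarts (\emph{checking}). The error probability is taken over the runs and the colouring.
\end{description}

Let $d=\lfloor1/p\rfloor$. Let $R$ be the expected time to reach a BSCC, $B$ the largest size of a BSCC, and $H$ the largest expected hitting time within a BSCC. The algorithms do not know $R$, $B$ or $H$. We prove three results.

\begin{enumerate}
\item BSCC detection, and monitoring of reachability, LTL and mean payoff, are possible with arbitrarily small error if and only if $d\kappa<1$ (Theorems~\ref{thm:bscc}--\ref{thm:mp} and~\ref{thm:imp}).
\item If $d\kappa<1$, a BSCC is detected with error $\delta$ in
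\[
\widetilde{\mathcal O}\Big(R+\frac Hp\Big(\frac B\delta\Big)^{2\gamma}\Big)\text{ expected steps},\qquad \gamma=\frac{\log(1/p)}{\log(1/(d\kappa))}
\]
(Theorem~\ref{thm:time}). This gives polynomial algorithms for reachability and mean payoff, and for LTL if the product with the automaton is hashed. For hashes of $b\ge2\log(1/p)$ bits, the exponent $2\gamma$ is optimal up to a factor of four, even against algorithms that restart (Theorem~\ref{thm:lower}).
\item Checking of reachability, LTL and mean payoff is possible with arbitrarily small error if and only if $\kappa<1$ (Theorems~\ref{thm:restart} and~\ref{thm:imp}). One slightly random bit per state therefore suffices for every $p$. Our algorithm for this range is not polynomial.
\end{enumerate}

The main idea is to \emph{count short words of colours instead of states}. We stop when few different words occur and each of them occurs often.

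\begin{example}\label{ex:ladder}
Consider a ladder with rungs $s_0,\dots,s_m$. Each rung leads to the next with probability $p$, and otherwise back to $s_0$. The top rung is the goal. If all rungs look alike, this chain resembles a goal-free self-loop for about $p^{-m}$ steps, and $m$ is unknown.

Now colour the rungs at random. At any time before the top is reached, the highest few rungs seen so far have been visited rarely. Their colours spell a random word, which is unlikely to be among the few words that the rest of the run produces. Hence some word is rare, and this tells us not to stop. We never need to know which state the run is in.\qee
\end{example}

\textbf{Related work.}
To our knowledge, no earlier SMC algorithm gives confidence bounds for unbounded properties without either observing states or using global knowledge of the chain. The methods of \cite{YCZ,HJB} use the topology or the second eigenvalue. The horizon of \cite{BCC} needs no observation of states, but it needs their number. Our stopping rule is modelled on the candidates of \cite{DHKP}. Later work that relies on $p$, on games, decision processes and restarting monitors \cite{AKW,KMWW,EKKW}, also observes states.

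For partially observable chains, Esparza and Grande \cite{EG} give restart strategies that eventually follow a violating run; these issue no verdict. The monitors of \cite{HKM} give confidence intervals, assuming a stationary start and a known bound on the mixing time.

The model of an arbitrary graph with random labels comes from the identification of deterministic automata, by Trakhtenbrot and Barzdin \cite{TB}, who also treat automata of unknown size, and by Freund et al.\ \cite{FKR}. There the inputs that drive the automaton are visible. Hidden Markov models with random outputs are learned in \cite{SKLV,BCPV}, under non-degeneracy assumptions on the transition matrix. In particular, \cite{SKLV} assumes that no state is rare, which is what a stopping rule has to establish. Comparing the number of paths with the number of words is an idea used in \cite{SKLV}, and in scenery reconstruction with more colours than jumps \cite{LMM}. The recurrence test of Section~\ref{sec:restart} is inspired by Wiedemann's random projections \cite{Wie} and by early termination of the Berlekamp--Massey algorithm \cite{KL}.

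\section{Preliminaries}

\begin{definition}[Markov chain]
A \emph{Markov chain} $\Mc=(S,\Pm,s_0)$ consists of a finite set $S$ of states, a stochastic matrix $\Pm$, and an initial state $s_0$ from which all states are reachable.
\end{definition}

Throughout, every positive entry of $\Pm$ is at least $p$, and $d=\lfloor1/p\rfloor$. We assume $p\le1/2$, as the chain is otherwise deterministic. We write $\log$ for $\log_2$ and $X_0X_1\cdots$ for a random run. An \emph{$\ell$-path} is a sequence of $\ell$ states joined by transitions of positive probability. It is \emph{simple} if its states are distinct. At most $d^{\ell-1}$ different $\ell$-paths start in any state, and each is followed with probability at least $p^{\ell-1}$.

A \emph{BSCC} is a strongly connected set of states that no transition leaves. Almost every run enters a BSCC and visits each of its states infinitely often. For a BSCC $C$, let
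\[
H_C=\max_{x,y\in C}\E\big[\min\{t\ge1:X_t=y\}\mid X_0=x\big].
\]
Then $H=\max_CH_C$ and $B=\max_C|C|$. Some state of $C$ has stationary probability at most $1/|C|$, and hence mean return time at least $|C|$, so $B\le H$.

\begin{definition}[Random colouring]
Let $\Sigma$ be a finite set and $0<\kappa\le1$. A random map $c:S\to\Sigma$, independent of the runs, is a \emph{$\kappa$-random colouring} if
$\pr[c(s)=a\mid (c(s'))_{s'\ne s}]\le\kappa$ for all $s\in S$ and $a\in\Sigma$.
A \emph{$b$-bit hash} is a uniformly random map $S\to\{0,1\}^b$.
\end{definition}

By the chain rule, every $U\subseteq S$ and $w:U\to\Sigma$ satisfy
\begin{equation}\label{eq:col}
\pr\big[\,c|_U=w\ \big|\ c|_{S\setminus U}\,\big]\le\kappa^{|U|}.
\end{equation}

In step $t$, an algorithm sees $c(X_t)$ and the \emph{label} of $X_t$, that is, its atomic propositions, goal membership or reward. Labels may depend on $c$ unless we call them \emph{fixed}. All runs use the same colouring. A \emph{monitor} reads one run, whereas a \emph{checker} may restart from $s_0$ at any time. Both know $p$, $\kappa$ and $\Sigma$, and must meet their error bound for every chain and every $\kappa$-random colouring. Failure to halt counts as an error. The cost is the number of steps observed.

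\section{Solution for reachability}

We first show how to detect, from colours alone, that a run has entered and explored a BSCC. We then combine the verdicts of many runs.

\subsection{BSCC detection}

A \emph{window} of length $T$ is the segment of the run in a fixed interval of $T$ consecutive times. It \emph{covers} a BSCC if it visits all states of that BSCC. Its \emph{$\ell$-grams} are the words formed by the colours of $\ell$ consecutive states in it.

\begin{definition}[Saturated window]
For $\ell\ge1$ and $\eta\in(0,1)$, let
\[
N=\big\lceil p^{-\ell}\ln(Td^\ell/\eta)\big\rceil,\qquad k=\ell N.
\]
A window of length $T$ is \emph{$(\ell,\eta)$-saturated} if
\begin{description}
\item[(S1)] $T\ge \ell kd^{\ell-1}$,
\item[(S2)] it has at most $\eta\kappa^{-\ell}$ different $\ell$-grams, and
\item[(S3)] each of its $\ell$-grams occurs in it at more than $\ell^2k$ positions.
\end{description}
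\end{definition}

Fix a window, $\ell$ and $\eta$. Call a state \emph{heavy} if the window visits it more than $k$ times, and \emph{light} otherwise. A \emph{witness} is a simple $\ell$-path of light states that is traversed in the window. These notions depend on the run and not on the colours. We show that a witness is likely to prevent saturation, and that a window without a witness is likely to cover a BSCC.

\begin{lemma}\label{lem:wit}
The probability that the window is $(\ell,\eta)$-saturated and contains a witness is at most $\eta$.
\end{lemma}
\begin{proof}
Condition on a run with a witness, and let $\omega$ be the first one. Let $W$ be the set of $\ell$-grams read at positions that involve no state of $\omega$. This set is determined by the colours outside $\omega$.

The states of $\omega$ are visited at most $\ell k$ times in total, and each visit belongs to at most $\ell$ positions. So at most $\ell^2k$ positions involve a state of $\omega$. If the window is saturated, then (S3) gives $c(\omega)\in W$, and (S2) gives $|W|\le\eta\kappa^{-\ell}$. By \eqref{eq:col}, given the colours outside $\omega$, both hold with probability at most $\eta\kappa^{-\ell}\cdot\kappa^\ell=\eta$.\qed
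\end{proof}

\begin{lemma}\label{lem:cov}
If (S1) holds, the probability that the window neither contains a witness nor covers a BSCC is at most $2\eta$.
\end{lemma}
\begin{proof}
Call a state \emph{short} if no simple $\ell$-path starts in it. Consider two events.
\begin{description}
\item[$E_1$:] Every $(\ell+1)$-path that starts in a heavy state is traversed in the window.
\item[$E_2$:] The first $k$ states of the window contain a short state or a simple $\ell$-path.
\end{description}

For $E_1$, let $\tau_1$ be the first visit to a state $s$ in the window, and let $\tau_{j+1}$ be the first visit to $s$ at or after time $\tau_j+\ell$. At most $\ell N=k$ visits to $s$ in the window precede $\tau_{N+1}$. So if $s$ is heavy, then $\tau_{N+1}$ lies in the window. Fix an $(\ell+1)$-path from $s$. By the strong Markov property, given the run up to $\tau_1$, the probability that $\tau_1,\dots,\tau_N$ are finite and the path is followed from none of them is at most
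\[
(1-p^\ell)^N\le\eta/(Td^\ell).
\]
There are $T$ choices of $\tau_1$, each of which determines $s$, and at most $d^\ell$ paths. Hence $\pr[\neg E_1]\le\eta$.

For $E_2$, cut the first $k$ states into $N$ blocks of length $\ell$. A block that starts in a state that is not short is a simple path with conditional probability at least $p^{\ell-1}$. Hence $\pr[\neg E_2]\le(1-p^{\ell-1})^N\le\eta$.

Now assume that $E_1$ and $E_2$ hold and that there is no witness. We claim that the set $F$ of heavy states is not empty. If the window contains a simple $\ell$-path, one of its states is heavy. Otherwise, a short state occurs among the first $k$ states. Every state reachable from it is at distance at most $\ell-2$, so there are at most $(\ell-1)d^{\ell-1}$ such states. By (S1), the window spends more than $T-k\ge k(\ell-1)d^{\ell-1}$ steps in them, so one of them is heavy.

Let $y$ be reachable from $F$, and take a shortest path from $F$ to $y$. All its states after the first are light and distinct. If it had at least $\ell$ transitions, its first $\ell+1$ states would be traversed by $E_1$, giving a witness. So it extends to an $(\ell+1)$-path, and $y$ is visited by $E_1$. Thus the window visits every state reachable from $F$, and these states include a BSCC.\qed
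\end{proof}

Covering a BSCC repeatedly also bounds its hitting times, which we use for mean payoff.

\begin{lemma}\label{lem:hit}
The probability that $2m+1$ given consecutive windows of length $T$ all cover a BSCC $C$ with $H_C>4T$ is at most $2^{-m}$.
\end{lemma}
\begin{proof}
Condition on the run up to the end of the first window, which determines $C$. Let $x,y$ attain $H_C$, and let $\tau\ge1$ be the time to reach $y$ from $x$. The Markov property gives $H_C\le2T+\pr[\tau>2T]\,H_C$. Therefore $\pr[\tau\le2T]\le2T/H_C<1/2$.

Group the remaining windows into $m$ consecutive pairs. Both windows of a pair cover $C$ only if $x$ occurs in the first of them and its first occurrence there is followed by $y$ within $2T$ steps. Given the run before the pair, this has probability at most $1/2$.\qed
\end{proof}

Since the right $T$ and $\ell$ are unknown, Algorithm~\ref{alg:bscc} tries increasing values.

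\begin{algorithm}[t]
\caption{\textsc{DetectBSCC}}\label{alg:bscc}
\begin{algorithmic}
\Require the colours along one run, $p$, $\kappa$, $\delta\in(0,1)$
\For{$i=1,2,\dots$}
\State $T\gets2^i$,\quad $m\gets\lceil\log(4i^2/\delta)\rceil$,\quad $\eta\gets\delta/(12i^3(2m+1))$
\State read the next $2m+1$ windows of length $T$
\If{for some $\ell\le i$, all of them are $(\ell,\eta)$-saturated}
\State \Return $T$ and the last window
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:bscc}
Let $d\kappa<1$. For every chain and every $\kappa$-random colouring, Algorithm~\ref{alg:bscc} halts almost surely. With probability at least $1-\delta$, the returned window lies within a BSCC $C$ and covers it, and $H_C\le4T$.
\end{theorem}
\begin{proof}
Halting is proved, with a bound on the time, in Theorem~\ref{thm:time}.

The positions of all windows are fixed in advance, so the three lemmas apply to them. By Lemmas~\ref{lem:wit} and~\ref{lem:cov}, a given window is $(\ell,\eta)$-saturated without covering a BSCC with probability at most $3\eta$. In round $i$, the probability that this happens for some window and some $\ell\le i$, or that the event of Lemma~\ref{lem:hit} occurs, is at most
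\[
3\eta\, i(2m+1)+2^{-m}\le\delta/(2i^2).
\]
These bounds sum to less than $\delta$. If none of the events occurs, each window of the final round covers a BSCC. The run never leaves the BSCC $C$ covered by the first window, so the last window lies in $C$ and covers it. Moreover, $H_C\le4T$.\qed
\end{proof}

To monitor $\reach G$, the event that a goal set $G$ is reached, we run Algorithm~\ref{alg:bscc} and answer according to whether a goal state has been seen. If the BSCC of the run has been covered, no new state can appear later. The answer is therefore correct with probability at least $1-\delta$.

\subsection{Hypothesis testing with a shared colouring}

All runs use one colouring, so the errors of the monitor on different runs are dependent. A bound on the expected number of errors is nevertheless enough.

\begin{lemma}\label{lem:smc}
Let $V\in[0,1]$ be a measurable function of the labels of a run, and let $v=\E[V\mid c]$. Let $\alpha,\varepsilon\in(0,1)$ and $\zeta\ge0$. Suppose a monitor halts almost surely and returns a number in $[0,1]$ that is within $\zeta$ of $V$ with probability at least $1-\alpha\varepsilon/4$. Then its average over $n=\lceil2\varepsilon^{-2}\ln(4/\alpha)\rceil$ runs differs from $v$ by less than $\varepsilon+\zeta$ with probability at least $1-\alpha$.
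\end{lemma}
\begin{proof}
By Markov's inequality, the monitor errs on $\varepsilon n/2$ or more runs with probability at most $\alpha/2$. Given $c$, the true values of the runs are independent with mean $v$. By Hoeffding's inequality, their average deviates from $v$ by $\varepsilon/2$ or more with probability at most $2e^{-n\varepsilon^2/2}\le\alpha/2$.\qed
\end{proof}

For reachability we have $\zeta=0$. Comparing the average with a threshold $\theta$ then decides between $v\ge\theta+\varepsilon$ and $v\le\theta-\varepsilon$, with both error probabilities at most $\alpha$.

\section{Extensions}

We now construct monitors for LTL and mean payoff, which Lemma~\ref{lem:smc} turns into checkers. Afterwards we show that checkers need only $\kappa<1$.

We use the standard horizon for a chain of known size (cf.\ \cite{BCC,DHKP}). Suppose that at most $n$ states are reachable. Any reachable target is then hit within $n$ steps with probability at least $p^n$. Hence $H_C\le np^{-n}$ for every reachable BSCC. Moreover, let
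\begin{equation}\label{eq:hor}
h(n,\delta)=n\big\lceil p^{-n}\ln((n+1)/\delta)\big\rceil.
\end{equation}
By a union bound over at most $n+1$ targets, with probability at least $1-\delta$ the run is in a BSCC after $h(n,\delta)$ steps and covers it in the next $h(n,\delta)$ steps.

\subsection{Linear temporal logic}

Every LTL formula, and more generally every $\omega$-regular property, is recognised by a deterministic Rabin automaton $\mathcal A$ \cite{BK}. Let $Q$ be its set of states. Acceptance depends only on which states of $Q$ occur infinitely often. Given the labels, the pair formed by the states of $\Mc$ and $\mathcal A$ evolves as a Markov chain $\Mc\otimes\mathcal A$ with the same bound $p$. The observer can compute its second component. It therefore suffices to find a segment of the run that lies in a BSCC of the product and covers it.

\begin{theorem}\label{thm:ltl}
Let $\mathcal A$ be a deterministic Rabin automaton and $\delta\in(0,1)$.
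\begin{enumerate}
\item If $d\kappa<1$, acceptance by $\mathcal A$ has an almost surely halting monitor with error at most $\delta$.
\item If the labels are fixed and $c$ is a $|Q|b$-bit hash with $2^b>d$, there is such a monitor that reads $b$ bits of each colour. Its cost is that of Algorithm~\ref{alg:bscc} on $\Mc\otimes\mathcal A$ with $\kappa=2^{-b}$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Run Algorithm~\ref{alg:bscc} on $\Mc$ with error $\delta/2$. If it is correct, the run is in a BSCC with at most $T$ states, so at most $T|Q|$ product states remain reachable. Given $c$, the halting time is a stopping time, so \eqref{eq:hor} applies from that point. Skip $h(T|Q|,\delta/2)$ steps, and evaluate the acceptance condition on the automaton states seen in the same number of further steps.

2. Split $c(s)$ into $b$-bit parts $c_q(s)$, one for each $q\in Q$. The map $(s,q)\mapsto c_q(s)$ is a $b$-bit hash of the product, and the observer can evaluate it along the run. It is independent of the run of the product because the labels are fixed. Apply Theorem~\ref{thm:bscc} to the product.\qed
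\end{proof}

We claim a polynomial cost only for the second monitor. In both cases, one colouring serves all automata of the given size.

\subsection{Mean payoff}

Let $f:S\to[0,1]$ be an observed reward. On almost every run that ends in a BSCC $C$, the average reward converges to the stationary mean $\MP_C$ of $f$ on $C$. We cannot estimate the transition probabilities, since we do not see the states. We use the bound on $H_C$ instead.

\begin{theorem}\label{thm:mp}
Let $d\kappa<1$ and $\zeta,\delta\in(0,1)$. There is a monitor that, with probability at least $1-\delta$, returns the mean payoff of the run to within $\zeta$. Its cost is $\mathcal O(\zeta^{-2}\log(2/\delta))$ times that of Algorithm~\ref{alg:bscc} with error $\delta/2$.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:bscc} with error $\delta/2$. Then compute the average rewards of $J=\lceil8\ln(2/\delta)\rceil$ consecutive segments of length $n=\lceil128T/\zeta^2\rceil$, and return their median.

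Condition on $c$ and on the run so far, and suppose that it is in a BSCC $C$ with $H_C\le4T$. Since $C$ is irreducible, there is $g:C\to\mathbb R$ with $g-\Pm g=f-\MP_C$. By optional stopping, $g(x)-g(y)$ is the expected sum of $f-\MP_C$ on the way from $x$ to $y$, which is at most $H_C$. We may therefore assume $0\le g\le H_C$. Counting time from the start of a segment,
\[
\sum_{t<n}(f(X_t)-\MP_C)=g(X_0)-g(X_n)+M_n,\qquad
M_n=\sum_{t<n}\big(g(X_{t+1})-\Pm g(X_t)\big).
\]
The terms of $M_n$ are martingale differences, and $|g^2-(\Pm g)^2|\le2H_C$. Hence
\[
\E[M_n^2]=\sum_{t<n}\E\big[g(X_{t+1})^2-(\Pm g(X_t))^2\big]\le H_C^2+2nH_C.
\]
The centred sum of rewards thus has second moment at most $4H_C^2+4nH_C\le8nH_C$, from any starting state. So each average is off by more than $\zeta$ with conditional probability at most $8H_C/(n\zeta^2)\le1/4$. At least half of the averages are off with probability at most $e^{-J/8}\le\delta/2$.\qed
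\end{proof}

\subsection{Colourings with little randomness}\label{sec:restart}

If $d\kappa\ge1$, even a small chain may produce every word, and counting words tells us nothing. With restarts, however, we can estimate the distribution of the $t$-th colour. In a chain with at most $r$ states, these distributions obey a linear recurrence of order $r$. We show that states far from $s_0$ break every such recurrence, unless they are coloured in one particular way.

Call a sequence $u_0,\dots,u_D\in\mathbb R^\Sigma$ \emph{$(r,\eta)$-recurrent} if there is a monic real polynomial $\chi(z)=\sum_{i\le r}\chi_iz^i$ of degree $r$ such that
\[
\sum_i|\chi_i|\le2^r\qquad\text{and}\qquad
\Big\|\sum_i\chi_iu_{t+i}\Big\|_\infty\le\eta\quad\text{for }0\le t\le D-r.
\]
This can be decided by linear programming. Write $e_a$ for the unit vector of $a\in\Sigma$.

\begin{lemma}\label{lem:rec}
Let $D\ge2r$ and $u_t=\sum_sw_t(s)e_{c(s)}$, where the weights $w_t(s)$ do not depend on $c$. Suppose there are states $x_{2r},\dots,x_D$ with $w_t(x_j)=0$ for $t<j$ and $w_j(x_j)>2^{r+1}\eta$. Then $u$ is $(r,\eta)$-recurrent with probability at most $\kappa^{D-2r+1}$.
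\end{lemma}
\begin{proof}
The states $x_j$ are distinct. Fix the colours of all other states. By \eqref{eq:col}, it suffices to show that at most one colouring of the $x_j$ makes $u$ recurrent.

Suppose that two colourings give recurrent sequences $u,u'$, with polynomials $\chi,\chi'$. Let $j$ be the least index at which the colourings differ. Then $u_t=u'_t$ for $t<j$, and $\|u_j-u'_j\|_\infty=w_j(x_j)$. The product $\psi=\chi\chi'$ is monic of degree $2r$, and
\[
\Big\|\sum_i\psi_iu_{j-2r+i}\Big\|_\infty
=\Big\|\sum_{i'}\chi'_{i'}\sum_i\chi_iu_{j-2r+i'+i}\Big\|_\infty\le2^r\eta.
\]
The same bound holds for $u'$, with the roles of $\chi$ and $\chi'$ exchanged. The two sums differ by exactly $u_j-u'_j$. Hence $w_j(x_j)\le2^{r+1}\eta$, a contradiction.\qed
\end{proof}

Let $G$ be a fixed goal set, possibly empty. For a given $D$, let $\nu(s)=\frac1D\sum_{j<D}\Pm^j(s_0,s)$ and, for $t\le D$,
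\[
u_t=\sum_s\Pm^t(s_0,s)\,e_{c(s)},\qquad v_t=\sum_s\nu(s)\,\Pm^t(s,G)\,e_{c(s)}.
\]
Given $c$, the entry $u_t(a)$ is the probability that $c(X_t)=a$. The entry $v_t(a)$ is the probability that $c(X_j)=a$ and $X_{j+t}\in G$, for $j$ uniform in $\{0,\dots,D-1\}$. Both can be estimated from runs of length $2D$, as in Algorithm~\ref{alg:depth}.

\begin{algorithm}[t]
\caption{\textsc{BoundDepth}}\label{alg:depth}
\begin{algorithmic}
\Require access to runs with restarts, $p$, $\kappa<1$, $\delta\in(0,1)$
\For{$r=1,2,\dots$}
\State $\delta_r\gets\delta/(4r^2)$,\quad $D\gets2r+\lceil\ln\delta_r/\ln\kappa\rceil$,\quad $\eta\gets p^{2D}/(2^{r+2}D)$
\State estimate all entries of $u$ and $v$ to within $\eta/2^{r+1}$, with joint confidence $1-\delta_r$
\If{both estimated sequences are $(r,\eta/2)$-recurrent}
\State \Return $D$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:restart}
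Let $\kappa<1$. Algorithm~\ref{alg:depth} halts almost surely. With probability at least $1-\delta$, it halts by round $|S|$ and returns $D$ such that
\begin{enumerate}
\item every state is at distance less than $D$ from $s_0$, so that $|S|\le d^D$, and
\item every state that can reach $G$ can do so in fewer than $D$ steps.
\end{enumerate}
Consequently, LTL probabilities and mean payoff can be estimated to any precision and with any confidence.
\end{theorem}
\begin{proof}
Let $r\ge|S|$, and let $\chi$ be the characteristic polynomial of $\Pm$ times $z^{r-|S|}$. Its roots lie in the unit disc, so $\sum_i|\chi_i|\le2^r$. By the Cayley--Hamilton theorem, $u$ and $v$ are $(r,0)$-recurrent. Accurate estimates therefore pass the test, which gives the claims about halting.

Conversely, if accurate estimates pass in any round, then $u$ and $v$ are $(r,\eta)$-recurrent. Note that $2^{r+1}\eta=p^{2D}/(2D)$.

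If claim 1 fails for the $D$ of this round, choose $x_j$ at distance $j$ from $s_0$. Then $\Pm^t(s_0,x_j)$ is zero for $t<j$ and at least $p^D$ for $t=j$, so Lemma~\ref{lem:rec} applies to $u$.

If claim 1 holds and claim 2 fails, then $\nu(s)\ge p^D/D$ for all $s$. Choose $x_j$ whose shortest path to $G$ has $j$ transitions. Then $\nu(x_j)\Pm^t(x_j,G)$ is zero for $t<j$ and at least $p^{2D}/D$ for $t=j$, so Lemma~\ref{lem:rec} applies to $v$.

In either case, both sequences are recurrent with probability at most $\delta_r$. Adding the estimation errors, the total failure probability is at most $\sum_r2\delta_r<\delta$.

Finally, given a bound on $|S|$, we evaluate fresh runs using \eqref{eq:hor} and $H_C\le|S|p^{-|S|}$, as in the proofs of Theorems~\ref{thm:ltl} and~\ref{thm:mp}, and average the results.\qed
\end{proof}

For LTL and mean payoff, the resulting bound on the cost is doubly exponential in $|S|$. For reachability of a fixed $G$ it is singly exponential. Indeed, by Hoeffding's inequality, round $r$ needs $\mathcal O(4^r\eta^{-2}\log(D|\Sigma|/\delta_r))$ runs. By claim~2, cutting runs after $D\lceil p^{-D}\ln(1/\varepsilon)\rceil$ steps changes $\pr[\reach G]$ by at most $\varepsilon$. So for fixed $\kappa$, $\Sigma$, precision and $\delta$, the cost is $p^{-\mathcal O(|S|)}$ with probability at least $1-\delta$. In the worst case, $p^{-\Omega(|S|)}$ steps are needed even with visible states, to learn whether the top rung in Example~\ref{ex:ladder} is a goal.

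\section{Lower bounds}

We first show that the conditions on $\kappa$ cannot be weakened.

\begin{theorem}\label{thm:imp}
Let $d\kappa\ge1$, $n=\lceil1/\kappa\rceil$ and $\rho=n!/n^n$. No monitor for reachability has an error bound below $\rho/(1+\rho)$. If $\kappa=1$, no checker distinguishes $\pr[\reach G]=0$ from $\pr[\reach G]=1$ with an error bound below $1/2$.
\end{theorem}
\begin{proof}
Colour the states independently and uniformly with $n$ colours. This colouring is $\kappa$-random. Consider a monitor with error bound $\delta$, and let $\beta$ be the probability that it answers ``no'' on an infinite goal-free stream of independent uniform colours.

A deterministic path of $t$ distinct states, followed by an absorbing goal, produces this stream for $t$ steps. Letting $t\to\infty$ gives $\beta\le\delta$.

Now take the goal-free chain on $n$ states in which all transition probabilities are $1/n$. It is admissible because $n\le d$. With probability $\rho$ its colouring is a bijection, and conditioned on this it produces the same stream. Hence $\delta\ge\rho(1-\beta)\ge\rho(1-\delta)$, which is the first claim.

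For $\kappa=1$ we have $n=\rho=1$. Both chains and their colourings are then deterministic, and the argument is unaffected by restarts.\qed
\end{proof}

For instance, a one-bit hash never allows a monitor with error below $1/3$, although it allows checkers with any error. The theorem also covers BSCC detection and LTL, to which reachability reduces. It covers mean payoff with precision below $1/2$ by giving reward $1$ to the goal and $0$ to all other states.

Next we show that a power of $B/\delta$ in the cost is unavoidable. We hide one rarely climbed ladder among many harmless ones.

\begin{theorem}\label{thm:lower}
Let $\delta\le1/20$, $b\ge1$ and $\gamma_0=\log(1/p)/b$. Consider a checker that, given a $b$-bit hash, distinguishes $\pr[\reach G]=0$ from $\pr[\reach G]=1$ with error at most $\delta$. For infinitely many $B$, there is a strongly connected chain with $B$ states and $H=\mathcal O(B\log B)$ on which its expected cost is at least
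\[
\frac B{96}\left(\frac{B}{20\,\delta\log(B/\delta)}\right)^{\gamma_0}.
\]
\end{theorem}
\begin{proof}
Take any $\ell$ with $K:=2^{b\ell}\ge1/\delta$, and put $m=\lceil3\delta K\rceil\le4\delta K$. Let $N$ be the least power of two above $m\ell$.

We define goal-free chains $\Mc_1,\dots,\Mc_m$. Each starts at the root of a complete binary tree with $N$ leaves and descends it by fair coin tosses. There are also $m$ ladders with $\ell$ rungs each. On a rung, a coin with success probability $p$ is tossed. Failure leads to the root. Success leads to the next rung, or to the root if the rung is the last. Every rung has its own leaf, which leads to it directly. One further leaf is \emph{special}, and all remaining leaves lead to the root. In $\Mc_i$, the special leaf leads to the first rung of ladder $i$.

In one more chain $\Mc_*$, the special leaf leads to the first rung of an additional ladder. Success on the last rung of that ladder leads to an absorbing goal. Thus $\pr[\reach G]=1$ in $\Mc_*$.

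Each $\Mc_i$ has $B=2N-1+m\ell$ states, so $B\le3N$ and $B\le5m\ell\le20\,\delta K\ell$. From any state, the root is reached in $\mathcal O(\log N)$ expected steps. Each excursion from the root visits any given state with probability at least $1/N$. Hence $H=\mathcal O(B\log B)$.

A \emph{climb} is a passage through the special leaf followed by $\ell$ successes. Each visit to the root, including one caused by a restart, begins a climb with probability at most $p^\ell/N$. So a climb occurs within $t=Np^{-\ell}/8$ steps with probability at most $1/8$.

Let $w_1,\dots,w_m,w_*$ be the colour words of the ladders. They are independent and uniform among $K$ words. Suppose that on every $\Mc_i$ the checker halts within $t$ steps with probability at least $3/4$. Let $A_i$ be the event that $w_j\ne w_i$ for all $j\in\{1,\dots,m\}\setminus\{i\}$. On $\Mc_i$, the probability that $A_i$ holds and the checker answers ``$0$'' before any climb is completed is at least
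\[
\frac34-\delta-\frac18-\frac mK\ \ge\ \frac58-5\delta\ \ge\ \frac38.
\]
This event does not involve $w_*$. If $w_*=w_i$, then $\Mc_i$ and $\Mc_*$, driven by the same coins, give the same observations until a climb is completed. So on $\Mc_*$, with probability at least $3/(8K)$, the checker answers ``$0$'' while $A_i$ holds and $w_*=w_i$. These $m$ events are disjoint. The error on $\Mc_*$ is therefore at least $3m/(8K)\ge9\delta/8$, a contradiction.

Hence on some $\Mc_i$ the expected cost is at least $t/4\ge Bp^{-\ell}/96$. Finally, $p^{-\ell}=K^{\gamma_0}$, $K\ge B/(20\,\delta\ell)$ and $\ell\le\log K\le\log(B/\delta)$.\qed
\end{proof}

\section{Discussion and conclusion}

The error analysis of Algorithm~\ref{alg:bscc} did not use the condition $d\kappa<1$. The condition is needed for halting: the number of paths in a BSCC grows at most like $d^\ell$, whereas (S2) allows a number of words that grows like $\kappa^{-\ell}$.

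We now bound the running time. Recall that $\gamma=\log(1/p)/\log(1/(d\kappa))$. The notation $\widetilde{\mathcal O}$ hides a polynomial in $\log(H/(p\delta))$ whose degree and coefficients depend only on an upper bound for $\gamma$.

\begin{theorem}\label{thm:time}
Let $d\kappa<1$. For every outcome of the colouring, the expected cost of Algorithm~\ref{alg:bscc} is
\[
\mathcal O(R)+\widetilde{\mathcal O}\Big(\frac Hp\Big(\frac B\delta\Big)^{2\gamma}\Big).
\]
\end{theorem}
\begin{proof}
Consider a round $i$ that starts inside a BSCC $C$. Let $\ell\ge1$ be least with $B(d\kappa)^\ell\le\eta$. There are at most $Bd^\ell$ different $\ell$-paths in $C$, so (S2) holds in every window of the round. By the minimality of $\ell$,
\begin{equation}\label{eq:ell}
p^{-(\ell-1)}=(d\kappa)^{-\gamma(\ell-1)}\le(B/\eta)^\gamma.
\end{equation}

To traverse a given $\ell$-path of $C$, the run can repeatedly wait for its first state and then try to follow it. This takes at most $Z=(H+\ell)p^{-(\ell-1)}$ expected steps from any state. By Markov's inequality, a stretch of $\lfloor4Z\rfloor$ states contains the path with conditional probability at least $1/2$. A window contains $J=\lfloor T/(4Z)\rfloor$ disjoint stretches, so it has at most $J/4$ traversals with probability at most $e^{-J/8}$. Suppose that
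\begin{equation}\label{eq:long}
2^i\ \ge\ 4Z\Big(4\ell^2k+8\ln\big(8(2m+1)Bd^\ell\big)+1\Big).
\end{equation}
A union bound over paths and windows then gives (S3) in all windows with probability at least $7/8$. Inequality~\eqref{eq:long} implies (S1), because $Z\ge d^{\ell-1}$. It also implies $\ell\le i$, because $2^i\ge k\ge p^{-\ell}\ge2^\ell$. So the round ends the algorithm with probability at least $7/8$.

By \eqref{eq:ell}, we have $\ell\le1+\gamma\log(B/\eta)$. The powers of $1/p$ in $Z$ and $k$ multiply to $p^{-(2\ell-1)}\le p^{-1}(B/\eta)^{2\gamma}$. The right-hand side of \eqref{eq:long} is therefore at most $(H/p)(B/\delta)^{2\gamma}$ times a polynomial in $i$ and $\log(H/(p\delta))$. Hence \eqref{eq:long} holds for all $i\ge i_0$, for some $i_0\ge2$ with $2^{i_0}=\widetilde{\mathcal O}((H/p)(B/\delta)^{2\gamma})$.

Let $L_i=(2m+1)2^i$ be the length of round $i$. Since $m\ge3$ and $m$ grows by at most $2$ per round, $2L_i\le L_{i+1}\le4L_i$. Let $\tau$ be the time at which the run enters a BSCC, and let $I$ be the first round with $I\ge i_0$ that starts at or after $\tau$. If $I>i_0$, round $I-2$ ended before $\tau$. Thus $L_I\le L_{i_0}+16\tau$ in all cases.

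The rounds before $I$ have total length at most $L_I$. Given the run up to the start of round $I$, round $I+j$ is executed with probability at most $8^{-j}$, and its length is at most $4^jL_I$. The expected cost is therefore at most $3\,\E[L_I]\le3L_{i_0}+48R$.\qed
\end{proof}

For a $b$-bit hash, $\gamma=\log(1/p)/(b-\log d)$. If $b\ge2\log(1/p)$, then $\gamma\le1$, and the cost is a polynomial of fixed degree in $R$, $H$, $1/p$ and $1/\delta$. In this range $2\gamma\le4\gamma_0$, so the exponent is within a factor of four of the one in Theorem~\ref{thm:lower}. Conversely, that theorem forces degree at least $1+\gamma_0$ in $H$. So if $b$ depends only on $p$, a polynomial of fixed degree requires $b=\Omega(\log(1/p))$.

With $b\ge3\log(1/p)$ and fixed $\delta$, the cost per run is $\widetilde{\mathcal O}(R+BH/p)$. Up to logarithms, this is no larger than the bound $\mathcal O((R+B)BH/p)$ given in \cite{DHKP} for fully visible states. The dependence on $1/\delta$ becomes polynomial instead of logarithmic, as Theorem~\ref{thm:lower} shows it must.

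\smallskip
\textbf{Conclusion.}
When the states of a finite Markov chain are randomly coloured, a lower bound on the transition probabilities is all one needs to know about the chain to verify unbounded properties. Monitoring is possible exactly when $\kappa\lfloor1/p\rfloor<1$, and checking exactly when $\kappa<1$. The guarantees require the chain to be chosen independently of the colouring, and they hold with high probability over the colouring, not for each colouring. We have not evaluated the algorithms experimentally.

Three questions remain open. Is checking possible at a cost polynomial in the hitting times for all fixed $p$ and $\kappa<1$? Can LTL be monitored at polynomial cost with a hash whose length does not depend on the automaton? What is the exact exponent between $\gamma_0$ and $2\gamma$?

\end{document}
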